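# On the limit points of the proximal point modification of SVM$^{light}$ algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of a differentiable convex function under box constraints and one linear equality, a problem whose quadratic case is the training of a support vector machine. Palagi and Sciandrone added a proximal point term to SVM$^{light}$ algorithm and showed that the steps vanish and that every limit point is a solution. The limit points then form a compact connected set. We show that, for general convex objectives, nothing more can be said about the topology of this set. For every working set size, every proximal weight and every non-Lipschitz modulus of continuity, any nonempty compact connected subset of a sphere is, up to similarity, the limit set of a run. The run has a suitable dimension and starting point, and its objective is convex and non-quadratic, with a gradient having that modulus up to a constant factor. The same happens with a Lipschitz gradient whenever the weights decrease to zero, however slowly. The construction also gives non-convergence of the cyclic proximal Gauss–Seidel method in six variables. The hypotheses are sharp: with a Lipschitz gradient and nonincreasing weights bounded away from zero, the modified SVM$^{light}$ algorithm converges on every convex objective.

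*Keywords:* SVM$^{light}$ algorithm; Decomposition methods; Proximal point; Counterexamples; Convex interpolation

## 1. Introduction

Training a support vector machine (SVM) amounts to solving

$$\min\ f(\alpha)\quad\text{s.t.}\quad y'\alpha=0,\quad 0\le\alpha\le Ce,\tag{1}$$

where $\alpha\in R^l$, $y\in\{-1,1\}^l$, $C>0$, $e=(1,\dots,1)'$ and $f$ is a convex quadratic function. Decomposition methods change only the variables of a small working set at each iteration. In SVM$^{light}$ algorithm [1], these are the variables that most violate the optimality conditions. Optimality of its limit points was proved in ref. [2] under a block-wise strict convexity assumption, and in ref. [3] without that assumption for working sets of size two.

Palagi and Sciandrone [4] added the term $\tau\|\alpha-\alpha^k\|^2$ to the subproblem, obtaining the proximal point decomposition (PPD) algorithm. For every working set size, they proved that the steps vanish, that every limit point is a solution, and that the usual stopping test is eventually met. They also pointed out that the approach covers smooth non-quadratic objectives, a setting pursued in ref. [5]. Their convergence arguments need only continuity of the gradient. Similar statements on limit points are known for the proximal Gauss–Seidel method [6,7].

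These results leave open whether the iterates converge, and there are reasons to expect that they do. If all variables are updated at once, the method is the proximal point algorithm, which converges on every solvable convex problem without any smoothness [8]. Proximal block methods are known to converge under a Lipschitz condition on the gradient and the Kurdyka–Łojasiewicz inequality [9], although convex functions can violate that inequality [10].

The closest negative result is due to Bolte and Pauwels [12]. Going beyond the nonconvex example of Powell [11], they constructed smooth convex functions on which exact alternating minimization keeps travelling around a square. That example has no proximal term, and its steps do not vanish. A fixed proximal term excludes such behaviour, because it makes the squared step lengths summable. We know of no earlier finite-dimensional example of non-convergence of proximal block minimization on a differentiable convex function with bounded iterates.

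In this work we construct such examples. We allow positive nonincreasing weights $\tau_k$, the constant case being that of ref. [4], and we measure the regularity of $\nabla f$ by a modulus of continuity $\omega$. Suppose that

$$\lim_{t\downarrow0}\frac{\omega(t)}{t}=\infty\qquad\text{or}\qquad\lim_{k\to\infty}\tau_k=0.\tag{2}$$

Our main result, Proposition 5, states that every nonempty compact connected subset of a sphere is then, up to similarity, the limit set of PPD algorithm for a suitable dimension, convex objective and starting point. The points returned as the stopping tolerance tends to zero accumulate on the same set. Proposition 6 gives the corresponding limit sets for cyclic and greedy proximal coordinate minimization.

To certify that (2) cannot be weakened, we also prove that PPD algorithm converges on all convex objectives when (2) fails. In particular, for a constant weight the examples cannot be quadratic: they concern the general problem (1), not SVM training itself.

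As in ref. [12], we choose the trajectory first and the function afterwards. We prescribe values and gradients along the trajectory, in the spirit of ref. [13], and apply the convex extension theorem of ref. [14]. The new device is a thin helix of coordinate steps. The gradients along the helix are large compared with its steps, and this lets it advance almost orthogonally to the direction of the solution set.

Section 2 collects notation and preliminary results. Section 3 describes the algorithm and the trajectory. In section 4, we show that the trajectory is a run of the algorithm. Section 5 treats the case in which (2) fails, and section 6 gives some final remarks.

## 2. Notation and preliminary results

We write $\mathcal F$ for the feasible set of (1) and $\|\cdot\|$ for the Euclidean norm. The *score* of index $i$ at $\alpha\in\mathcal F$ is $-(\nabla f(\alpha))_i/y_i$. Let

$$R(\alpha)=\{i:\ \alpha_i<C,\ y_i=1\ \text{ or }\ \alpha_i>0,\ y_i=-1\},$$
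$$S(\alpha)=\{i:\ \alpha_i<C,\ y_i=-1\ \text{ or }\ \alpha_i>0,\ y_i=1\}.$$

We denote by $\mathrm{gap}(\alpha)$ the largest score in $R(\alpha)$ minus the smallest score in $S(\alpha)$, with value $-\infty$ if either set is empty. For convex $f$, the point $\alpha$ solves (1) if and only if $\mathrm{gap}(\alpha)\le0$.

A *continuum* is a nonempty compact connected set. The *limit set* of a sequence is the set of its limit points. It is classical that the limit set of a bounded sequence with vanishing steps is a continuum.

A *modulus* is a continuous, concave, strictly increasing and unbounded function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. By concavity, $\omega(t)/t$ is nonincreasing. A differentiable function $F$ is of class $C^{1,\omega}$ if $\|\nabla F(x)-\nabla F(z)\|\le M\omega(\|x-z\|)$ for some $M$ and all $x,z$.

PROPOSITION 1 ([14, Theorem 4.11]) *Let $\omega$ be a modulus and $M>0$. Let points $x^k$, numbers $F_k$ and vectors $g^k$ satisfy, for all $j,k$,*

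$$F_j-F_k-(g^k)'(x^j-x^k)\ \ge\ \|g^j-g^k\|\;\omega^{-1}\big(\|g^j-g^k\|/M\big).\tag{3}$$

*Then there is a convex function $F$ of class $C^{1,\omega}$ on the whole space with $F(x^k)=F_k$ and $\nabla F(x^k)=g^k$ for all $k$.*

The hypothesis in ref. [14] is weaker than (3), since its right-hand side is $M\int_0^{\|g^j-g^k\|/M}\omega^{-1}(t)\,dt$.

The next two results are proved in the Appendix. The first provides the polygonal line that our trajectory will follow. It rests on the familiar fact that projections onto slowly turning lines lose little norm, a mechanism also behind ref. [15].

PROPOSITION 2 *Let $K$ be a continuum in the unit sphere of $R^m$, $m\ge2$. There exist $\rho>0$, points $z_s$ with $\|z_s\|\le1$ and vectors $\nu_s$, $s\ge1$, such that, with $v_s=z_{s+1}-z_s$:*

(i) *the limit set of $\{z_s\}$ is $\rho K$;*

(ii) *$v_s$ has no zero component, $\|v_s\|\le1$, and $v_s\to0$;*

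(iii) *$\nu_s'v_s=0$, and $\nu_s'(z_\sigma-z_{s+1})\ge1$ for all $\sigma\ge s+2$.*

The second is needed only in section 5. The width argument in its proof comes from the theory of self-contracted curves [16,17].

PROPOSITION 3 *For every $d\ge1$ and $c\in(0,1]$ there is $\Gamma$ with the following property. Let $x_0,\dots,x_N\in R^d$ and $t_0<\dots<t_N$ satisfy, for $1\le i\le N$,*

$$\|x_i-x_{i-1}\|\le t_i-t_{i-1},\qquad \mathrm{dist}\big(x_i,\mathrm{conv}\{x_0,\dots,x_{i-1}\}\big)\ge c\,(t_i-t_{i-1}).$$

*Then $t_N-t_0\le\Gamma\|x_N-x_0\|$.*

## 3. The algorithm and a prescribed trajectory

We state the method of ref. [4] with weights that may depend on the iteration. The selection rule of SVM$^{light}$ corresponds to $q_1=q_2$.

**PPD ALGORITHM**

**Data:** $\alpha^0\in\mathcal F$, integers $q_1,q_2\ge1$, weights $\tau_0\ge\tau_1\ge\dots>0$.

For $k=0,1,\dots$, as long as $\mathrm{gap}(\alpha^k)>0$:

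1. Let $W^k$ consist of $q_1$ indices of largest score in $R(\alpha^k)$ and $q_2$ indices of smallest score in $S(\alpha^k)$. Ties are broken arbitrarily, and a set with too few indices is taken whole.
2. Let $\alpha^{k+1}$ minimize $f(\alpha)+\tau_k\|\alpha-\alpha^k\|^2$ over the points of $\mathcal F$ that agree with $\alpha^k$ outside $W^k$.

With a tolerance $\epsilon>0$, the algorithm returns the first iterate whose gap is at most $\epsilon$. We denote this iterate by $\alpha(\epsilon)$.

We build the trajectory in an unconstrained space. Fix $m\ge2$, $r\ge0$ and the objects of Proposition 2, and put $n=3m$. The space is $R^n\times R^{3r}$.

- The first $n$ coordinates are indexed by $0,\dots,n-1$, and their indices are read modulo $n$.
- The other coordinates never move, and serve to fill the working set. They are split into sets $Z_0,Z_1,Z_2$ of size $r$, with subscripts read modulo 3.

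Let $Jz=(z,z,z,0)$ for $z\in R^m$, and write

$$Jv_s=a_{s,0}+\dots+a_{s,n-1},$$

where $a_{s,i}$ is supported on coordinate $i$. Then $0<\|a_{s,i}\|\le1$.

Let $a\ne0$ be supported on coordinate $i$. We say that a vector $P$ is *adapted* to $a$ if:

- $P$ agrees with $a$ on coordinate $i$ and vanishes on $Z_i$;
- in absolute value, the entry of $P$ on coordinate $i+1$ is strictly the largest, and its entries on $Z_{i+1}$ strictly exceed all the remaining ones.

Up to scaling, $P$ will be the negative gradient after a step along $a$. The first condition will make that step optimal, and the second will force the next working set.

LEMMA 1 *Fix $s$ and $i$, and consider the condition*

$$P'J(z_\sigma-z_{s+1})\ge1\quad\text{for all }\sigma\ge s+2.\tag{4}$$

a. *There is a vector $P$ adapted to $a_{s,i}$ that satisfies (4) and*

$$\sum_{j=1}^u(P'a_{s,i+j}-2)\ \begin{cases}\ge1&\text{if }1\le u<n,\\ =0&\text{if }u=n.\end{cases}\tag{5}$$

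b. *For every $a\ne0$ supported on coordinate $i$, there is a vector $P$ adapted to $a$ that satisfies (4) and*

$$\sum_{j=1}^uP'a_{s+1,i+j}\ge1\quad\text{for }1\le u\le n.\tag{6}$$

*Proof* Put $\bar s=s$ and $a=a_{s,i}$ in part a, and $\bar s=s+1$ in part b. Let $d_j=a_{\bar s,i+j}/\|a_{\bar s,i+j}\|$ and

$$T=4(d_1-d_{m+1})+4(d_1-d_{2m+1})+2(d_{2m-1}-d_{3m-1})+7\chi,$$

where $\chi$ is the indicator vector of $Z_{i+1}$. Since $m\ge2$, the vector $T$ vanishes on coordinate $i$ and on $Z_i$. Its entries have absolute value 8 on coordinate $i+1$, 7 on $Z_{i+1}$, and at most 6 elsewhere.

Each difference $d_j-d_{j'}$ in $T$ has $j<j'$ and $j\equiv j'\pmod m$, so $J'T=0$. Such a difference contributes a positive amount to $T'(a_{\bar s,i+1}+\dots+a_{\bar s,i+u})$ if $j\le u<j'$, and zero for the other $u\le n$. Hence this quantity is positive for $1\le u\le n-2$ and zero for $u=n-1,n$.

Let $\tilde\nu$ equal $\nu_s$ on one of the three blocks of $m$ coordinates that does not contain $i$, and zero elsewhere. Then $J'\tilde\nu=\nu_s$. We take

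$$P=a+\beta a_{s,i+1}+H\tilde\nu+\Lambda T.$$

This vector agrees with $a$ on coordinate $i$ and vanishes on $Z_i$. By Proposition 2(iii) and the boundedness of $\{z_\sigma\}$, for fixed $\beta$ condition (4) holds for all large $H$, whatever $\Lambda$ is.

In part a, choose $\beta$ so that $(a+\beta a_{s,i+1})'Jv_s=2n$. Since $\nu_s'v_s=0$, the sum in (5) is zero for $u=n$. For $u=n-1$ it is therefore $2-\|a\|^2\ge1$.

In part b, take $\beta=0$. The sum in (6) is at least $H+a'Jv_{s+1}$ for $u=n$, and the sum for $u=n-1$ differs from it by $a'a_{s+1,i}$. Both are independent of $\Lambda$ and exceed 1 for large $H$.

In either case, fix a large $H$. For large $\Lambda$, the inequalities with $u\le n-2$ hold and $P$ is adapted to $a$. ■

For each $s$, fix the $n$ vectors of part a, and the vectors of part b for $a\in\{a_{s,0},a_{s+1,0},\dots,a_{s+1,n-1}\}$. Choose integers $1\le B_1\le B_2\le\cdots$ such that $B_s$ bounds the norms of these finitely many vectors, and put

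$$A_s=32nB_{s+1}.$$

The trajectory consists of steps $k=0,1,\dots$ of the form

$$x^k-x^{k-1}=h_ka^k,$$

where $h_k>0$ is the *scale* and $a^k$ is supported on coordinate $k$ modulo $n$. The point $x^{-1}$ is auxiliary. The steps are grouped in stages $s=1,2,\dots$. Let $b_1,b_2,\dots$ be positive multiples of $n$, to be chosen in section 4, and let

$$N_1=1,\qquad N_{s+1}=N_sA_s^{\,b_s+1}.$$

Stage $s$ has two parts.

*Marching.* There are $N_s$ cycles of $n$ steps each, with $h_k=1/N_s$ and $a^k=a_{s,k}$. Their total displacement is $Jv_s$. We let $P^k$ be the vector of Lemma 1a for $a^k$.

*Braking.* There follow $b_s$ steps, with scales $A_s^{-1}/N_s,\dots,A_s^{-b_s}/N_s$. The first has $a^k=a_{s,0}$, and the others have $a^k=a_{s+1,k}$. We let $P^k$ be the vector of Lemma 1b for $s$ and $a^k$.

Thus the scale is divided by $A_s$ after the last marching step and after every braking step of stage $s$. Note that **$A_s$ and $B_s$ do not depend on the numbers $b_1,b_2,\dots$**.

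We can write $x^k=J\zeta^k+o^k$, where $\zeta^k$ is $z_1$ plus the displacement due to the completed marching cycles. During stage $s$ we have $\zeta^k\in[z_s,z_{s+1}]$, and during its braking part $\zeta^k=z_{s+1}$. The vector $o^k$ is the sum of a constant, the braking steps made so far, and an incomplete cycle. The braking steps have total length at most 1, so we can choose $x^{-1}$ such that $o^k\to0$. Then

$$\|x^k\|_\infty\le3\ \text{ for all }k\ge0,\qquad\text{and the limit set of }\{x^k\}\text{ is }\rho JK.\tag{7}$$

## 4. Non-convergence analysis

Put $p^k=h_kP^k$. Let $\Delta_k=3h_k^2$ if $k$ is the first step of a stage, and $\Delta_k=2h_k^2$ otherwise. The marching part of stage $s$ contributes at most $3n/N_s$ to $\sum\Delta_k$, so this series converges. For $j,k\ge0$, define

$$\varphi_k=\sum_{i>k}\Delta_i,\qquad D_{jk}=\varphi_j-\varphi_k+(p^k)'(x^j-x^k).$$

We call $j$ and $k$ *twins* if they are marching steps of the same stage and $j\equiv k\pmod n$. Twins have $h_j=h_k$ and $p^j=p^k$, and $D_{jk}=0$ by (5). All other pairs have a definite margin.

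LEMMA 2 *Let $j\ne k$ not be twins, and let $\min\{j,k\}$ belong to stage $s$. Then*

$$D_{jk}\ge h_{\min\{j,k\}}^2/A_s^2.$$

*Proof* We distinguish the two orders.

a. Let $j<k$. Then

$$D_{jk}=\sum_{i=j+1}^k\big(\Delta_i-h_i(p^k)'a^i\big).$$

Let $k$ belong to stage $\sigma$. If $h_i>h_k$, then $h_i\ge B_\sigma h_k\ge\|p^k\|$, so the $i$th term is at least $h_i^2$.

We claim that the terms with $h_i=h_k$ add up to at least $h_k^2$. If $k$ is a braking step, the only such term is $(2-\|a^k\|^2)h_k^2$. If $k$ is a marching step, let $w$ be the number of such terms, and first replace each $\Delta_i$ by $2h_k^2$. Since $n$ consecutive terms then add up to zero, the total is $h_k^2$ times the sum in (5) with $u\equiv-w\pmod n$. It is nonnegative, and at least $h_k^2$ unless $n$ divides $w$. If $n$ divides $w$, then the first step of the stage occurs among the terms, because $j$ and $k$ are not twins. This step supplies an additional $h_k^2$, and the claim follows.

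Therefore $D_{jk}\ge h_{j+1}^2\ge h_j^2/A_s^2$.

b. Let $j>k$, and write $h=h_k$, $P=P^k$, $A=A_s$. Let $\kappa$ be the last step of scale $h$. If $j\le\kappa$, then (5) gives $D_{jk}\ge h^2$. Assume from now on that $j>\kappa$. For a step $\iota$ of stage $s$ with $\kappa\le\iota\le j$, put

$$E_\iota=\sum_{i=\iota+1}^j(hh_iP'a^i-\Delta_i),$$

so that $D_{jk}=D_{\kappa k}+E_\kappa$. Let $\lambda\in[0,1]$ be the fraction of the marching cycles of stage $s+1$ completed by step $j$. We first show that

$$E_\iota\ge\frac{\lambda h}{2}-\frac A4\,hh_{\iota+1}.\tag{8}$$

The complete marching cycles among the steps $\iota+1,\dots,j$ have displacement $J(\zeta^j-z_{s+1})$. Either $\zeta^j=z_{s+1}+\lambda v_{s+1}$, or $\lambda=1$ and $\zeta^j$ is a convex combination of points $z_\sigma$ with $\sigma\ge s+2$. Hence (4) gives $P'J(\zeta^j-z_{s+1})\ge\lambda$. The sum of $\Delta_i$ over these cycles is at most $6n\lambda/N_{s+1}\le6n\lambda h/A$. Together, these cycles contribute at least $\lambda h/2$ to $E_\iota$.

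The remaining steps are braking steps and at most $n-1$ steps of an incomplete cycle. Their scales add up to at most $2nh_{\iota+1}$, and each contributes at least $-4B_shh_i$. Since $8nB_s\le A/4$, we obtain (8).

There are now three cases.

*Case 1: $k$ is a marching step and $k\not\equiv\kappa\pmod n$.* Then $D_{\kappa k}\ge h^2$ by (5), and $E_\kappa\ge-h^2/4$ by (8), so $D_{jk}\ge3h^2/4$.

In the other two cases we have $P=P^\kappa$ and $D_{\kappa k}=0$.

*Case 2: $k\equiv\kappa\pmod n$ and $\kappa+1$ is a braking step.* By (5) or (6) with $u=1$, we have $P'a^{\kappa+1}\ge1$. Separating this step and using (8) with $\iota=\kappa+1$, we get

$$D_{jk}\ge\frac{h^2}{A}-\frac{2h^2}{A^2}-\frac{h^2}{4A}\ge\frac{h^2}{A^2}.$$

*Case 3: $k=\kappa$ is the last braking step of stage $s$.* If $j$ is a marching step of stage $s+1$, put $w=\lceil(j-k)/n\rceil$. By (6),

$$D_{jk}\ge w\left(\frac{h^2}{A}-\frac{3nh^2}{A^2}\right)\ge\frac{h^2}{A^2}.$$

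Otherwise $\lambda=1$, and (8) gives $D_{jk}\ge h/2-h^2/4\ge h^2/4$, because $h\le1$. ■

We can now choose the lengths of the braking parts and produce the objective function.

PROPOSITION 4 *Let $\omega$ be a modulus and $\mu_0\ge\mu_1\ge\dots>0$. Assume that $\omega(t)/t\to\infty$ as $t\downarrow0$, or that $\mu_k\to0$. Then the numbers $b_s$ can be chosen so that:*

(i) *there is a convex function $F$ of class $C^{1,\omega}$ with $\nabla F(x^k)=-\mu_kp^k$ for all $k\ge0$, and these gradients tend to zero;*

(ii) *the points $x^k$ at which $\|\nabla F(x^k)\|_\infty$ is smaller than at all earlier points form a subsequence with limit set $\rho JK$.*

*Proof* Put $g^k=-\mu_kp^k$ and

$$\tilde\Delta_i=\mu_i\Delta_i+(\mu_{i-1}-\mu_i)h_i^2\quad(i\ge1),\qquad F_k=\sum_{i>k}\tilde\Delta_i.$$

Let $\tilde D_{jk}$ be the left-hand side of (3). Since $\Delta_i\ge2h_i^2$ and $\{\mu_i\}$ is nonincreasing, we have for $j<k$

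$$\tilde D_{jk}-\mu_kD_{jk}=\sum_{i=j+1}^k(\tilde\Delta_i-\mu_k\Delta_i)\ge\sum_{i=j+1}^k(\mu_{i-1}-\mu_k)h_i^2\ge(\mu_j-\mu_k)h_{j+1}^2,$$

and for $j>k$

$$\tilde D_{jk}-\mu_kD_{jk}=\sum_{i=k+1}^j(\mu_k\Delta_i-\tilde\Delta_i)\ge\sum_{i=k+1}^j(\mu_k-\mu_i)h_i^2\ge(\mu_k-\mu_j)h_j^2.$$

Fix $j\ne k$, and let $i=\min\{j,k\}$ belong to stage $s$. Put $\theta=|\mu_j-\mu_k|$ if $j$ and $k$ are twins, and $\theta=\mu_i$ otherwise. The last two displays and Lemma 2 give

$$\tilde D_{jk}\ge\theta h_i^2/A_s^2.$$

The scale drops by a factor $A_\sigma\ge B_{\sigma+1}$ on entering stage $\sigma+1$. Hence $p^k\to0$, and $\|p^{i'}\|\le B_sh_i$ for all $i'\ge i$. It follows, for twins and non-twins alike, that $\|g^j-g^k\|\le2\theta B_sh_i\le\theta A_sh_i$. Therefore

$$\tilde D_{jk}\ge\|g^j-g^k\|\,h_i/A_s^3,\qquad\|g^j-g^k\|\le\mu_iA_sh_i.\tag{9}$$

Since $\omega(h_i/A_s^3)\ge\omega(h_i)/A_s^3$, inequality (3) follows from (9) provided that

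$$A_s^4\,\frac{\mu_ih_i}{\omega(h_i)}\le M\quad\text{for every }s\text{ and every step }i\text{ of stage }s.\tag{10}$$

The fraction in (10) is nonincreasing in $i$, so only the first step of each stage matters. Choose $M$ such that (10) holds for stage 1, and then choose $b_1,b_2,\dots$ successively. As $b_s\to\infty$, the index of the first step of stage $s+1$ tends to infinity and its scale tends to zero, while $A_{s+1}$ stays fixed. Under either hypothesis, (10) therefore holds for stage $s+1$ once $b_s$ is large. Proposition 1 now gives (i).

We also take $b_s$ so large that $\|g^k\|_\infty$ at the last braking step of stage $s$ is smaller than at every step preceding that braking part. This is possible because no $g^k$ is zero. Every braking part then contains a point of the subsequence in (ii). That point equals $Jz_{s+1}+o^k$, so Proposition 2(i) and (7) give (ii). ■

We are ready to prove the main result.

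PROPOSITION 5 *Let $q_1,q_2\ge1$ and $C>0$. Let the modulus $\omega$ and the positive nonincreasing weights $\tau_k$ satisfy (2). Let $K$ be a continuum in the unit sphere of $R^m$, $m\ge2$, and put*

$$l=6\big(m+\max\{q_1,q_2\}-1\big).$$

*There exist $y\in\{-1,1\}^l$, a convex function $f$ of class $C^{1,\omega}$ on $R^l$ and a point $\alpha^0\in\mathcal F$ with the following properties.*

(i) *PPD algorithm generates an infinite sequence, which does not depend on how ties are broken.*

(ii) *The steps and $\mathrm{gap}(\alpha^k)$ tend to zero, and every limit point solves (1).*

(iii) *The limit set of $\{\alpha^k\}$ is the image of $K$ under a similarity. It is also the set of accumulation points of $\alpha(\epsilon)$ as $\epsilon\downarrow0$.*

*Proof* Let $r=\max\{q_1,q_2\}-1$, so that $l=2(n+3r)$, and let $\gamma=C/8$. Apply Proposition 4 with $\mu_{k+1}=4\gamma^2\tau_k$ and $\mu_0=\mu_1$. Split $\alpha$ into two halves $(\alpha^+,\alpha^-)$, and let $y$ be $1$ on the first half and $-1$ on the second. Define

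$$f(\alpha)=F\!\left(\frac{\alpha^++\alpha^--Ce}{2\gamma}\right),\qquad\alpha^k=\frac C2e+\gamma(x^k,x^k).$$

By (7), $\alpha^k$ is feasible and no bound is active, so $R(\alpha^k)$ and $S(\alpha^k)$ contain all indices. Each coordinate $j$ of $x$ corresponds to two variables, whose scores at $\alpha^k$ are $\pm\mu_kp^k_j/(2\gamma)$. In particular,

$$\mathrm{gap}(\alpha^k)=\|\nabla F(x^k)\|_\infty/\gamma>0.\tag{11}$$

Let $i\equiv k+1\pmod n$. Since $P^k$ is adapted to $a^k$ and $q_1,q_2\le r+1$, every admissible $W^k$ contains the two variables of coordinate $i$. All its other variables correspond to coordinates in $Z_i$. Thus $\alpha^{k+1}$ is feasible for the subproblem.

Since $P^{k+1}$ is adapted to $a^{k+1}$, the vectors $p^{k+1}$ and $x^{k+1}-x^k$ agree on every coordinate $j\in\{i\}\cup Z_i$. At $\alpha^{k+1}$, the derivative of the subproblem objective with respect to either variable of such a coordinate is

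$$-\frac{\mu_{k+1}}{2\gamma}\,p_j^{k+1}+2\tau_k\gamma\,(x^{k+1}-x^k)_j=0.$$

By strict convexity, $\alpha^{k+1}$ is the unique solution of the subproblem. This proves (i).

Assertion (ii) follows from $h_k\to0$ and $\nabla f(\alpha^k)\to0$. The first part of (iii) follows from (7). By (11), the points $\alpha(\epsilon)$ run through the subsequence of Proposition 4(ii) as $\epsilon\downarrow0$, which gives the second part. ■

For example, take a constant weight and $\omega(t)=t+t\log(1+1/t)$. The gradient is then Hölder continuous on $\mathcal F$ with every exponent below one. With working sets of size two, the limit set can be a circle for $l=12$, and a whole two-dimensional sphere for $l=18$. By stereographic projection, every continuum in a Euclidean space is homeomorphic to the limit set of some run.

The trajectory visits the coordinates in cyclic order, so it also serves for the proximal Gauss–Seidel method.

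PROPOSITION 6 *Let $\omega$, $\{\tau_k\}$, $m$ and $K$ be as in Proposition 5. There exist a convex function $F$ of class $C^{1,\omega}$ on $R^{3m}$, attaining its minimum, and a bounded sequence $\{x^k\}$ whose limit set is similar to $K$, such that:*

(i) *$x^{k+1}$ minimizes $F(x)+\tau_k\|x-x^k\|^2$ on the line through $x^k$ along coordinate $k+1$ modulo $3m$;*

(ii) *this coordinate is the unique one on which $\nabla F(x^k)$ has largest absolute value.*

*Proof* Apply Proposition 4 with $r=0$, $\mu_{k+1}=2\tau_k$ and $\mu_0=\mu_1$. The two conditions defining an adapted vector give (i) and (ii). The limit set is given by (7), and $\nabla F$ vanishes on it. ■

## 5. On the Lipschitz case

If (2) fails, then $\omega(t)$ is at most a constant multiple of $t$, and the weights are bounded away from zero. We check that no example of the preceding kind exists in this case.

Throughout the section, $f$ is convex, $\nabla f$ has Lipschitz constant $L$ on $\mathcal F$, and $\tau_k\ge\tau>0$. We consider an infinite run and put $\delta_k=\|\alpha^{k+1}-\alpha^k\|$. These numbers are positive, since $W^k$ contains a violating pair.

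A step can be short merely because it meets a bound. We deal with this by a counting argument of the type used in refs. [2,4].

LEMMA 3 *Let $b=2l(L+2\tau_0)$. For $k\ge l$ we have $\mathrm{gap}(\alpha^k)\le b\sum_{j=k-l}^{k-1}\delta_j$.*

*Proof* Let $\sigma=(L+2\tau_0)\sum_{j=k-l}^{k-1}\delta_j$. For $k-l\le j<k$, consider the scores of $f$ at $\alpha^j$, and the scores of the $j$th subproblem objective at $\alpha^{j+1}$. Each differs by at most $\sigma$ from the corresponding score at $\alpha^k$.

Suppose that $\mathrm{gap}(\alpha^k)>2l\sigma$. Between the two scores defining the gap, there are consecutive score values more than $2\sigma$ apart. Split the indices there into an upper set $U$ and a lower set $V$. In all the lists of scores just considered, every index of $U$ ranks strictly above every index of $V$. Put $U_j=U\cap R(\alpha^j)$ and $V_j=V\cap S(\alpha^j)$. Both $U_k$ and $V_k$ are nonempty.

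Let $k-l\le j<k$, and assume that $U_{j+1}$ and $V_{j+1}$ are nonempty. By optimality of $\alpha^{j+1}$ in the subproblem, $W^j$ cannot meet both sets. Suppose that it misses $U_{j+1}$, the other case being symmetric. Then $U_{j+1}\subseteq U_j\setminus W^j$. Some index of $U_j$ was not selected, so all indices selected from $R(\alpha^j)$ lie in $U_j$, and $|U_{j+1}|<|U_j|$. Moreover, every index of $W^j\cap V$ was selected from $S(\alpha^j)$, so $V_{j+1}\subseteq V_j$.

By backward induction, $|U_{k-l}|+|V_{k-l}|\ge l+2$, which is impossible. ■

PROPOSITION 7 *If $f$ is convex, $\nabla f$ is Lipschitz continuous on $\mathcal F$ and the nonincreasing weights are bounded away from zero, then every infinite run of PPD algorithm has finite length and converges to a solution of (1).*

*Proof* Call $k$ a *record* if $2^k\delta_k\ge2^j\delta_j$ for all $j<k$. The steps from a record $k$ up to the next record, or up to infinity if there is none, have total length at most $2\delta_k$. For a record $k\ge l$, Lemma 3 gives $\mathrm{gap}(\alpha^k)\le2^{l+1}b\,\delta_k$.

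Let $\bar\alpha$ be a convex combination of iterates later than $\alpha^k$. Then $f(\bar\alpha)\le f(\alpha^{k+1})\le f(\alpha^k)-\tau\delta_k^2$. The numbers $y_i(\bar\alpha_i-\alpha_i^k)$ add up to zero. They can be positive only on $R(\alpha^k)$ and negative only on $S(\alpha^k)$. Hence

$$\tau\delta_k^2\le-\nabla f(\alpha^k)'(\bar\alpha-\alpha^k)\le\tfrac12\sqrt l\;\mathrm{gap}(\alpha^k)\,\|\bar\alpha-\alpha^k\|.$$

For a record $k\ge l$, it follows that $\|\bar\alpha-\alpha^k\|\ge2c\,\delta_k$, where $c=\tau/(2^{l+1}b\sqrt l)$.

We apply Proposition 3 to the iterates at any finite list of consecutive records $k\ge l$, taken in reverse order, with time increments $2\delta_k$. The sum of $2\delta_k$ over the list, its last record excluded, is at most $\Gamma\,\mathrm{diam}\,\mathcal F$. Thus $\sum_k\delta_k<\infty$, and $\{\alpha^k\}$ converges.

By Lemma 3, the gaps tend to zero. The second inequality in the last display holds for every $\bar\alpha\in\mathcal F$, so the limit is optimal. ■

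## 6. Conclusion and remarks

Propositions 5 and 7 give an exact criterion. Fix $q_1,q_2$, a modulus $\omega$ and positive nonincreasing weights. Then PPD algorithm converges for every problem (1) with a convex objective of class $C^{1,\omega}$, and from every feasible starting point, if and only if

$$\sup_{t>0}\frac{\omega(t)}{t}<\infty\qquad\text{and}\qquad\inf_k\tau_k>0.$$

When either condition fails, every Euclidean continuum occurs as a limit set, up to homeomorphism. Thus, for continuously differentiable convex objectives, the conclusion of ref. [4] on limit points cannot be strengthened to convergence of the iterates.

The construction also has a consequence in the Lipschitz case. By (9), any finite part of our data satisfies (3) with $\omega(t)=t$ and a large $M$. Hence arbitrarily long portions of a non-convergent run are reproduced by convex functions with Lipschitz gradient. Already for $l=12$, $q_1=q_2=1$ and fixed $C$ and $\tau$, there is no bound on the length of a run that is independent of $L$.

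Our examples use a particular starting point, and we have not shown that non-convergence persists on an open set of starting points. Nor do we claim that the dimensions in Propositions 5 and 6 are minimal.

## Appendix A

*Proof of Proposition 2* Fix a point of $K$, and measure distances on the sphere by angles. Since $K$ is compact and connected, for every $j\ge1$ there is a finite $2^{-j}$-dense sequence in $K$ that starts and ends at the fixed point and whose consecutive terms are within $2^{-j}$. Join consecutive terms by shortest arcs, and subdivide the arcs until the squared angles add up to at most $2^{-j}$. Concatenating over $j$ gives unit vectors $u_1,u_2,\dots$ with limit set $K$.

For a fixed unit vector $u$, each component of $(u'w)w-u$ is an analytic function of $w$ on the sphere that is not identically zero. We can therefore move each $u_s$ in turn, by an angle at most $2^{-s-2}$, so that no vector $(u_s'u_{s+1})u_{s+1}-u_s$ has a zero component. The angles $\theta_s$ between $u_s$ and $u_{s+1}$ then lie in $(0,\pi/2)$, and $\sum\theta_s^2<\infty$.

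Put $\rho_1=1$ and $\rho_{s+1}=\rho_s\cos\theta_s$. This sequence decreases strictly to some $\rho>0$. Let

$$z_s=\rho_su_s,\qquad\nu_s=-\frac{u_{s+1}}{\rho_{s+1}-\rho_{s+2}}.$$

Then (i) holds. The vector $v_s=\rho_s\big((u_s'u_{s+1})u_{s+1}-u_s\big)$ has norm $\rho_s\sin\theta_s$, which gives (ii). Finally, $u_{s+1}'v_s=0$, and $u_{s+1}'z_\sigma\le\rho_{s+2}$ for $\sigma\ge s+2$, which gives (iii). ■

*Proof of Proposition 3* Write $\ell_i=t_i-t_{i-1}$. We call points $x_0,\dots,x_N$ with times $t_0<\dots<t_N$ an *$\eta$-chain* if $\|x_i-x_{i-1}\|\le\ell_i$ and there are vectors $u_i$ with $\|u_i\|\le1$ such that

$$u_i'(x_i-x_j)\ge c\ell_i-\eta(t_i-t_j)\quad\text{for }j<i.\tag{A1}$$

By separation, the sequences in the statement are $\eta$-chains for every $\eta\ge0$. We prove by induction on $d$ that there are $\eta,\gamma\in(0,1]$ such that every $\eta$-chain in dimension $d$ satisfies

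$$\|x_N-x_0\|\ge\gamma(t_N-t_0).\tag{A2}$$

For $d=0$, take $\eta=c/2$ and $\gamma=1$; then (A1) forces $N=0$.

Let $\bar\eta,\bar\gamma$ be the constants for dimension $d-1$, and put

$$\kappa=\bar\eta\bar\gamma/2,\qquad\varepsilon_1=1/2,\qquad\varepsilon_p=\kappa^2\varepsilon_{p-1}^2/96,\qquad\beta=\varepsilon_{d+1}.$$

Fix a $\beta/2$-net of the unit sphere of $R^d$, with $\Pi$ elements, and let

$$\gamma=\frac{\beta c}{4\Pi}\left(\frac{\beta c}{6}\right)^{\Pi},\qquad\eta=\min\left\{\frac{\bar\eta}2,\frac{c\gamma\beta}6\right\}.$$

We prove (A2) by a second induction, on $N$, the case $N=0$ being trivial. Let $T=t_N-t_0$. The result for shorter chains gives $\|x_N-x_0\|\ge\gamma T-2\ell_N$, and (A1) gives $\|x_N-x_0\|\ge c\ell_N-\eta T$. Eliminating $\ell_N$, we get $\|x_N-x_0\|\ge c\gamma T/6$. Together with the result for shorter chains and (A1), this yields, for all $j<i$,

$$\eta(t_i-t_j)\le\beta\|x_i-x_j\|,\qquad\|x_i-x_j\|\ge c\ell_i/2.\tag{A3}$$

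The rest of the proof is in two parts.

a. Fix $k\ge1$. For $j<k$, put $r_j=\|x_k-x_j\|$ and $v_j=(x_k-x_j)/r_j$. We show, for $p=1,\dots,d+1$, that every convex combination of at most $p$ of the vectors $v_j$ has norm greater than $\varepsilon_p$.

This is clear for $p=1$. Suppose that it holds for $p-1$, and that $\|\sum_{j\in I}\lambda_jv_j\|\le\varepsilon_p$ for a convex combination with $p$ positive weights. Removing one term gives $\varepsilon_p\ge(1-\lambda_j)\varepsilon_{p-1}-\lambda_j$. Hence every $\lambda_j$ is at least $w=\varepsilon_{p-1}/4$.

Put $\theta=w\kappa/3$, so that $\beta\le\varepsilon_p=w\theta\kappa/2\le\theta$, and let $\varrho=\min_{j\in I}r_j$. Let $a$ be the largest index with $t_k-t_a\ge\theta\varrho$. Then $\max I\le a<k$. For $a<i\le k$ we have $\|x_k-x_i\|\le\theta\varrho$, so that

$$\xi_i:=c\ell_i+u_i'(x_k-x_i)\ge-\theta\varrho.$$

By (A1) and (A3), for $j\in I$,

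$$u_i'v_j\ge\xi_i/r_j-\beta\ge-2\theta.$$

Since $\sum_j\lambda_ju_i'v_j\le\varepsilon_p$ and $\sum_j\lambda_j/r_j\ge w/\varrho$, we deduce that

$$\xi_i\le2\varepsilon_p\varrho/w=\kappa\theta\varrho,\qquad|u_i'v_j|\le3\theta/w=\kappa.$$

Let $\pi$ be the orthogonal projection onto $v_j^\perp$ for one fixed $j\in I$. Then $(\pi u_i)'\pi z\ge u_i'z-\kappa\|z\|$ for all $z$. As $\eta+\kappa\le\bar\eta$, the points $\pi x_a,\dots,\pi x_k$ form an $\bar\eta$-chain in dimension $d-1$. Hence $D:=\|\pi x_a-\pi x_k\|\ge\bar\gamma\theta\varrho$. Moreover, for $a<i\le k$,

$$(\pi u_i)'(\pi x_i-\pi x_k)\ge c\ell_i-\xi_i-\kappa\theta\varrho\ge c\ell_i-\bar\eta D.$$

We may therefore put a copy of $\pi x_k$ in front of this chain, at time $t_a-D$, using the vector $(\pi x_a-\pi x_k)/D$ for the new step. The result is an $\bar\eta$-chain of positive duration whose endpoints coincide. This contradicts (A2) in dimension $d-1$.

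b. By part a and Carathéodory's theorem, the convex hull of the vectors $v_j$ has distance at least $\beta$ from the origin. By separation and (A3), for each $k\ge1$ some element $w_k$ of the net satisfies

$$w_k'(x_k-x_j)\ge\frac\beta2\|x_k-x_j\|\ge\frac{\beta c}4\ell_k\quad\text{for all }j<k.\tag{A4}$$

Put $X_k=\|x_k-x_0\|$ and $X=\max_kX_k$. For each element $w$ of the net, the quantity $\max_{j\le k}w'(x_j-x_0)$ is nondecreasing in $k$ and lies in $[0,X]$. By (A4), it increases by at least $\beta c\ell_k/4$ when $w=w_k$. Summing over the net gives $\beta cT/4\le\Pi X$.

It remains to compare $X_N$ with $X$. By (A3), we have $X_k\le X_{k+1}+\ell_{k+1}\le3X_{k+1}/c$. If $1\le j\le k$ and $w_j=w_k$, then (A4) gives

$$X_k\ge w_k'(x_k-x_0)\ge w_j'(x_j-x_0)\ge\beta X_j/2.$$

Start from an index at which $X$ is attained. Move to the last index with the same net element, and then, unless $N$ has been reached, to the following index. Each repetition of this procedure uses a new net element, so $N$ is reached in at most $\Pi$ rounds. Therefore $X_N\ge(\beta c/6)^\Pi X\ge\gamma T$. This proves (A2), and the proposition follows with $\Gamma=1/\gamma$. ■
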